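# How Many One-way Problems Make a Two-way Partial AUC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Two-way Partial AUC (TPAUC) is the area under the ROC curve inside a window $\mathsf{TPR}\ge1-\alpha$, $\mathsf{FPR}\le\beta$. It can order two models differently from the One-way Partial AUC (OPAUC), and this inconsistency has motivated a separate line of TPAUC algorithms. We ask what an OPAUC solver can nevertheless achieve. Over any model class, there is an FPR range on which every OPAUC maximizer is a TPAUC maximizer. We determine the price of not knowing this range. For one window, $k$ parallel OPAUC runs have minimax regret exactly $\alpha\beta(1-\alpha)/(k+1-\alpha)$. For all windows at once, the regret is $\Theta(k^{-1/2})$ with parallel runs and $\Theta(k^{-2/3})$ with adaptive ones. Deliberately mixing positives into the negative class lowers the parallel regret to $(1+o(1))\frac{2}{3\sqrt3\,k}$, and this constant is sharp. In the worst case, no choice of $k$ models does asymptotically better by more than a factor $4/3$, whereas $k$ parallel runs of an exact TPAUC solver achieve only $\Theta(k^{-1/2})$.

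## 1 Introduction

The ROC curve plots the True Positive Rate (TPR) of a scoring function against its False Positive Rate (FPR). Most applications use only part of this curve. OPAUC measures the area above a range of FPRs [1]. TPAUC measures the area inside a window at the upper-left corner, where both rates are acceptable [2].

Yang, Xu, Bao, He, Cao and Huang [3] initiated TPAUC optimization. Their starting point is that the FPR at which a curve enters the window depends on the model, so that no fixed FPR range reproduces TPAUC [3, Sec. 3.3]. This observation concerns comparisons between models. Training, however, only has to find the best one.

***Can an OPAUC solver maximize TPAUC, and how many times must it be run?***

A second feature of [3] sharpens the question. Its weighted surrogate contains neither $\alpha$ nor $\beta$. One trains a list of models and then selects from it for each window. We therefore also ask how long such a list must be to serve every window, and how it should be trained. Our contributions are as follows.

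First, we show that TPAUC is a Legendre transform of OPAUC. The inconsistency thus disappears at the optimum, for a range that depends on the model class.

Second, we propose a framework that never optimizes TPAUC. It mixes positives into the negative class and runs an OPAUC solver on a fixed grid of ranges. With 45 runs, every window is served within $0.01$. The same ranges work under label noise with unknown rates.

Third, we prove the matching upper and lower bounds in Tab. 1.

**Table 1.** Minimax TPAUC regret with $k$ models, for $0<\alpha,\beta<1$. The constant $\kappa$ is given in Thm. 3.

| Source of the models | One window | All windows |
|---|---|---|
| TPAUC solver, parallel | $0$ | $\Theta(k^{-1/2})$ |
| OPAUC solver, parallel | $\frac{\alpha\beta(1-\alpha)}{k+1-\alpha}$ | $\Theta(k^{-1/2})$ |
| OPAUC solver, adaptive | $\sim\kappa/k$ | $\Theta(k^{-2/3})$ |
| OPAUC solver with mixing, parallel | $\Theta(1/k)$ | $\sim\frac{2}{3\sqrt3\,k}$ |
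| OPAUC solver with mixing, adaptive | $\Theta(1/k)$ | $\Theta(1/k)$ |
| Full knowledge of the class | $0$ | $\ge\frac{1-o(1)}{2\sqrt3\,k}$ |

## 2 Prior Art

### 2.1 Partial AUC Optimization

Algorithms for OPAUC on an arbitrary FPR range were developed in [4, 5]. Since [3], TPAUC optimization has advanced through robust formulations [6], primal-dual methods [7] and instance-wise reformulations [8]. These works improve the solution of one surrogate problem for one window. We count how many problems must be solved. The first row of Tab. 1 applies even to a perfect solver for the true TPAUC.

### 2.2 Relations between the Two Metrics

The disagreement between the metrics is illustrated by examples in [2, 3]. Chaibub Neto et al. [9] compute the TPAUC of a given curve from FPR-restricted and TPR-restricted areas. We know of no earlier result that relates the maximizers or bounds the cost of a reduction.

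Without mixing, our variational formula is the classical conjugacy between integrated distribution and quantile functions [10]. Searching a grid of simpler objectives is also familiar from F-measure maximization [11].

### 2.3 Learning from Mixed Labels

Ranking criteria indexed by quantiles of the pooled population appear in [12, 13]. Mutual contamination of the two classes leaves the maximizers of the full AUC unchanged [14, 15]. For partial AUC, Iwata et al. [16] treat a rank range of unlabeled instances as negatives. Kumagai et al. [17] note that this changes the objective, and correct it using the class prior. We show that the uncorrected objective has a correct maximizer for a suitable range, and that contamination can reduce the number of runs.

### 2.4 Portfolios and Convex Approximation

Small sets of solutions that serve many objectives are known as convex Pareto sets [18] or portfolios [19]. The order $1/k$ is the one suggested by polyhedral approximation of convex surfaces [20]. Our change of coordinates is a form of Minty's parametrization of a monotone graph [21], and one of our upper bounds uses the sandwich algorithm [22]. The new point is that relabeling data implements Minty's parametrization, and that an OPAUC solver provably cannot reach the optimal order on the original labels.

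## 3 Preliminaries

### 3.1 Partial AUC Metrics

Let $\mathcal P$ and $\mathcal N$ be the distributions of positive and negative instances. They may be empirical. Write $(x,y)=(\mathsf{FPR},\mathsf{TPR})$. With ties broken at random, the ROC curve of a scorer $f$ is a continuous monotone path from $(0,0)$ to $(1,1)$. Let $r_f(x)$ be its largest height at $x$, and let $U_f$ be the part of the unit square on or below it. We write $|\cdot|$ for the area of a planar set.

For a window $w=(\alpha,\beta)\in[0,1]^2$, put $\theta=1-\alpha$. TPAUC and OPAUC are
$$T_w(f)=\int_0^\beta\big(r_f(x)-\theta\big)_+\,dx,\qquad O_{c,d}(f)=\int_c^d r_f(x)\,dx .$$

The model class $\mathcal F$ is arbitrary, except that its set of ROC curves is closed in $L^1$. By Helly's theorem, all maxima below then exist. Closedness is automatic on a finite sample. We put $T_w^*=\max_{f\in\mathcal F}T_w(f)$.

### 3.2 Mixed Negatives

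For $\lambda\in[0,1)$, replace $\mathcal N$ by $(1-\lambda)\mathcal N+\lambda\mathcal P$. The FPR becomes
$$t=(1-\lambda)x+\lambda y .$$
For $\lambda>0$, this coordinate parametrizes the ROC path as $(x_f(t),y_f(t))$, $t\in[0,1]$. For $\lambda=0$, put $y_f=r_f$. The ordinary OPAUC of the mixed data is
$$O^\lambda_{c,d}(f)=\int_c^d y_f(t)\,dt .$$

By monotonicity, a point of the unit square lies in $U_f$ exactly when $y\le y_f(t)$. The map $(x,y)\mapsto(t,y)$ has Jacobian $1-\lambda$. For the strip $S=\{c\le t\le d\}$, it follows that
$$O^\lambda_{c,d}(f)-O^\lambda_{c,d}(g)=(1-\lambda)\big(|U_f\cap S|-|U_g\cap S|\big).\tag{1}$$

### 3.3 Solvers, Portfolios and Regret

**Definition 1.** A *call* $(\lambda,c,d)$, with $0\le c\le d\le1$, returns an arbitrary maximizer of $O^\lambda_{c,d}$ over $\mathcal F$, together with its ROC curve. It is *clean* if $\lambda=0$. A deterministic procedure accesses $\mathcal F$ through $k\ge1$ calls. It is *parallel* if the calls are fixed in advance, and *adaptive* if they may depend on earlier answers. The returned models form its *portfolio* $\Pi$.

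**Definition 2.** The *regret* at $w$ is $T_w^*-\max_{g\in\Pi}T_w(g)$. The *all-window regret* is its supremum over $w$. The *minimax regret* is the infimum over procedures of the worst case over distributions, classes and valid answers.

### 3.4 Covering Radius

For a triangle $\Delta$, let $\rho_k(\Delta)$ be the least radius for which $k$ discs cover $\Delta$. Kershner's theorem [23] gives
$$\rho_k(\Delta)^2=(1+o(1))\,\frac{2|\Delta|}{3\sqrt3\,k},\tag{2}$$
and hexagonal lattices attain this asymptotically.

## 4 The Proposed Framework

The proofs for this section are in Appendix A.

### 4.1 A Duality between the Two Metrics

Fix $w$ and $\lambda$. For $\lambda>0$, the window is the set $\{y\ge\omega(t)\}$, where
$$\omega(t)=\max\Big\{\theta,\ \frac{t-(1-\lambda)\beta}{\lambda}\Big\}.$$
For $\lambda=0$, put $\omega\equiv\theta$. A range $[c,d]$ is *admissible* if $\lambda>0$ or $d\le\beta$. Define
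$$G_f(c,d)=\frac1{1-\lambda}\Big(O^\lambda_{c,d}(f)-\int_c^d\omega(t)\,dt\Big).$$
When $T_w(f)>0$, let $c_f$ and $d_f$ be the first and last values of $t$ at which the curve of $f$ lies in the window.

**Lemma 1.** *We have $T_w(f)=\max G_f(c,d)$ over admissible ranges. If $T_w(f)>0$, the maximum is attained at $(c_f,d_f)$. If also $\lambda>0$, then*
$$T_w(f)-G_f(c,d)\le\frac{(c-c_f)^2+(d-d_f)^2}{2\lambda(1-\lambda)}.\tag{3}$$

The integral of $\omega$ does not depend on the model. The answer $g$ to an admissible call therefore satisfies
$$T_w(g)\ge G_g(c,d)\ge G_f(c,d)\qquad\text{for all }f\in\mathcal F.\tag{4}$$

**Theorem 1 (Exact Reduction).** *Let $f$ maximize $T_w$ over $\mathcal F$, with $T_w(f)>0$. For every $\lambda\in[0,1)$ and $g\in\mathcal F$,*
$$0\le T_w(f)-T_w(g)\le\frac{O^\lambda_{c_f,d_f}(f)-O^\lambda_{c_f,d_f}(g)}{1-\lambda}.$$
*Hence $f$ maximizes $O^\lambda_{c_f,d_f}$, and every maximizer of $O^\lambda_{c_f,d_f}$ maximizes $T_w$.*

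This agrees with the examples in [2, 3]. Their TPR-dependent OPAUC evaluates each model on its own range, while Thm. 1 evaluates all models on the range of the best one. The converse reduction fails.

**Proposition 1.** *There is a class $\{f,g_1,g_2\}$ in which every window has a TPAUC maximizer among $g_1,g_2$, although $f$ exceeds both by $1/18$ in $O_{1/3,1}$.*

### 4.2 A Portfolio for All Windows

On clean labels, missing the correct range by $\delta$ can cost order $\delta$, because ROC curves may jump. Mixing makes every curve Lipschitz, and by (3) the cost falls to order $\delta^2$. A coarse grid then suffices.

**Algorithm 1.** *Input:* $A,B\in(0,1]$ and an integer $m\ge2$.

1. Mix the negatives with weight $\lambda=B/(A+B)$.
2. Put $t_i=\lambda(1-A)+\frac{2AB}{A+B}\cdot\frac{i-1/2}{m}$ for $i=1,\dots,m$.
3. For each $i<j$, run the OPAUC solver on $[t_i,t_j]$.
4. Given a window, select the returned model with the largest TPAUC.

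**Theorem 2.** *Algorithm 1 makes $k=\binom m2$ parallel calls. At every window with $\alpha\le A$ and $\beta\le B$, its regret is at most $AB/m^2\le AB/(2k)$.*

If each call is solved only within an additive error $\xi$, then (4), and hence this bound, loses $\xi/(1-\lambda)$.

### 4.3 Unknown Label Noise

The mixing may already be present in the data. Suppose that the observed classes are $(1-\nu)\mathcal P+\nu\mathcal N$ and $(1-\lambda)\mathcal N+\lambda\mathcal P$, where $\lambda>0$, $\nu\ge0$ and $\lambda+\nu<1$. Positive-unlabeled learning is the case $\nu=0$.

**Corollary 1.** *Run an OPAUC solver on the observed classes with the ranges $[\frac{i-1/2}{m},\frac{j-1/2}{m}]$, $1\le i<j\le m$. With respect to the clean distributions, the all-window regret is at most $1/(4\lambda(1-\lambda)m^2)$.*

Training thus needs neither the window nor the noise rates. Only the final selection needs the rates or clean validation data.

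## 5 Theoretical Analysis

We now determine the minimax regrets. Appendix B describes the common lower-bound argument, and Appendices C–E contain the proofs.

### 5.1 A Single Window

**Theorem 3.** *Fix $0<\alpha,\beta<1$.*

*(a) For parallel clean calls, the minimax regret is exactly $\frac{\alpha\beta(1-\alpha)}{k+1-\alpha}$. It is attained by the ranges $\big[\beta\frac{i-\alpha}{k+1-\alpha},\ \beta\big]$, $i=1,\dots,k$.*

*(b) For adaptive clean calls, it is $(1+o(1))\kappa/k$, where*
$$\kappa=\max_{0<V\le\alpha\beta}V\ln\frac{\alpha(V+\theta\beta)}{V}.$$

*(c) With arbitrary mixing weights, it is $\Theta(1/k)$ for both parallel and adaptive calls. The constants depend on the window.*

The case $k=1$ quantifies the inconsistency observed in [3]: the best fixed range loses a fraction $(1-\alpha)/(2-\alpha)$ of the window in the worst case. As $\alpha\to0$ we have $\kappa\sim\alpha\beta/e$, so adaptivity saves a factor $e$.

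### 5.2 All Windows on Clean Labels

**Theorem 4.** *The minimax all-window regret is*

*(a) $\Theta(k^{-1/2})$ for parallel clean calls;*

*(b) $\Theta(k^{-1/2})$ if, instead, an exact TPAUC solver is run on $k$ windows fixed in advance;*

*(c) $\Theta(k^{-2/3})$ for adaptive clean calls.*

### 5.3 All Windows on Mixed Labels

**Theorem 5.** *(a) For parallel calls with arbitrary mixing weights, the minimax all-window regret is*
$$(1+o(1))\,\frac{2}{3\sqrt3\,k}.$$
*It is attained with $\lambda=1/2$ and endpoints $(c,d)$ on a hexagonal lattice, adjusted at the boundary.*

*(b) For each $k$ there is a finite class in which every set of $k$ models has all-window regret at least $(1-o(1))/(2\sqrt3\,k)$.*

To guarantee regret $\epsilon$ on all windows, an exact TPAUC solver thus needs $\Theta(\epsilon^{-2})$ parallel runs. An OPAUC solver on mixed labels needs $\Theta(\epsilon^{-1})$. Asymptotically, it trains at most $4/3$ times as many models as the worst case requires one to keep.

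## 6 Conclusion

TPAUC maximization reduces to OPAUC maximization, and we have determined the cost of the reduction. When many windows matter, mixing the labels is provably more efficient than using them as given.

The results count solver calls and do not make an individual call easier. The lower bounds concern selection among returned models, so they do not cover ensembles, and their hard instances have non-concave ROC curves. We have not run experiments. The exact constant for unrestricted portfolios, between $1/(2\sqrt3)$ and $2/(3\sqrt3)$, remains open.

## Appendix A: Proofs for the Framework

**Proof of Lemma 1.** For $\lambda=0$, the function $r_f-\theta$ is negative before $c_f$ and nonnegative afterwards, and $d_f=\beta$. This gives the claim. If $T_w(f)=0$, the maximum is attained by an empty range, for any $\lambda$.

For $\lambda>0$, put
$$e(t)=\frac{y_f(t)-\omega(t)}{1-\lambda}=\min\Big\{\frac{y_f(t)-\theta}{1-\lambda},\ \frac{\beta-x_f(t)}{\lambda}\Big\}.$$
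Then $G_f(c,d)=\int_c^d e$, and the change of variables in Sec. 3.2 gives $T_w(f)=\int_0^1e_+$.

The functions $x_f$ and $y_f$ are nondecreasing and satisfy $(1-\lambda)x_f+\lambda y_f=t$. Hence $e$ is Lipschitz with constant $1/(\lambda(1-\lambda))$. It is the minimum of a nondecreasing and a nonincreasing function, so $\{e\ge0\}$ is the interval $[c_f,d_f]$. Thus $T_w(f)=G_f(c_f,d_f)\ge G_f(c,d)$.

Since $e(0)\le0$ and $e(1)\le0$, we have $e(c_f)=e(d_f)=0$. Applying the Lipschitz bound in
$$T_w(f)-G_f(c,d)=\int_{c_f}^c e+\int_d^{d_f}e$$
proves (3). ∎

**Proof of Theorem 1.** Subtract $T_w(g)\ge G_g(c_f,d_f)$ from $T_w(f)=G_f(c_f,d_f)$. ∎

**Proof of Proposition 1.** Let $r_f$ equal $0,\frac12,1$ on the three thirds of $[0,1)$. Let $r_{g_1}=\mathbf 1[x\ge\frac59]$ and $r_{g_2}\equiv\frac23$. These curves are realizable by Appendix B. Their values of $O_{1/3,1}$ are $\frac12,\frac49,\frac49$.

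If $\beta\le\frac23$, then $r_{g_2}\ge r_f$ on $[0,\beta)$. If $\beta>\frac23$ and $\theta\ge\frac14$, then
$$T_w(g_1)-T_w(f)=\tfrac19(1-\theta)-\tfrac13(\tfrac12-\theta)_+\ge0 .$$
If $\beta>\frac23$ and $\theta<\frac14$, then $T_w(g_2)-T_w(f)=\frac12-\frac13(\beta+\theta)>0$. ∎

**Proof of Theorem 2.** Let $f$ maximize $T_w$. We may assume $T_w(f)>0$. On the box $[0,B]\times[1-A,1]$, the coordinate $t$ ranges over an interval of length $\ell=2AB/(A+B)$ starting at $\lambda(1-A)$. So $c_f$ and $d_f$ lie within $\ell/(2m)$ of grid points $t_i\le t_j$. By (3),
$$G_f(t_i,t_j)\ge T_w^*-\frac{\ell^2}{4\lambda(1-\lambda)m^2}=T_w^*-\frac{AB}{m^2}.$$
If $i<j$, apply (4). If $i=j$, the left side is zero, so every model meets the bound. ∎

**Proof of Corollary 1.** At observed FPR $t$, the observed TPR is
$$(1-\nu)y_f(t)+\nu x_f(t)=\frac{(1-\lambda-\nu)y_f(t)+\nu t}{1-\lambda}.$$
The observed OPAUC therefore has the same maximizers as $O^\lambda_{c,d}$. Repeat the preceding proof with the interval $[0,1]$. ∎

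## Appendix B: Hiding a Model

Every nondecreasing right-continuous $r:[0,1)\to[0,1]$ is an ROC curve, and one pair of distributions realizes them all. Let $\mathcal P$ and $\mathcal N$ be uniform on $\{+\}\times(0,1)$ and $\{-\}\times(0,1)$. With $r(1)=1$, take
$$f(-,u)=1-u,\qquad f(+,u)=1-\inf\{x:r(x)\ge u\}.$$
We may therefore specify a class by its curves.

Say that a call *exposes* $f$ against a class $\mathcal B$ if its objective is strictly larger at $f$ than at every member of $\mathcal B$. Suppose that a procedure, run on $\mathcal B$, makes no call that exposes $f$. The same answers are then valid for $\mathcal B\cup\{f\}$. On this class, the regret at $w$ is at least
$$T_w(f)-\max_{g\in\mathcal B}T_w(g).$$
For a parallel procedure, $\mathcal B$ may be chosen after the calls are known.

## Appendix C: Proof of Theorem 3

In the upper bounds, $f$ is a maximizer of $T_w$ with $T_w(f)>0$. For clean calls, $-\theta\le r_f-\theta\le\alpha$ gives
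$$T_w^*-G_f(c,\beta)\le\max\{\alpha(c-c_f),\ \theta(c_f-c)\}.\tag{5}$$

### C.1 Parallel Clean Calls

**Reminder of Theorem 3(a).** *The minimax regret is $\epsilon_k=\alpha\beta\theta/(k+\theta)$.*

**Proof.** Let $I(c)=[c-\epsilon/\alpha,\ c+\epsilon/\theta]$, an interval of length $\epsilon/(\alpha\theta)$.

For $\epsilon=\epsilon_k$, the intervals of the stated calls tile $[0,\beta-\epsilon/\alpha]$. If $c_f$ lies in one of them, (4) and (5) bound the regret by $\epsilon$. Otherwise $T_w^*\le\alpha(\beta-c_f)\le\epsilon$.

Conversely, take any ranges $[c_i,d_i]$ and any $\epsilon<\epsilon_k$. By comparing lengths, some $a\in[0,\beta-\epsilon/\alpha]$ lies in no $I(c_i)$. Let $r_f=\mathbf 1[x\ge a]$. Let $r_g$ equal $\theta$ before $a+\epsilon/\alpha$ and $1$ afterwards. Then $T_w(f)-T_w(g)=\epsilon$.

If $c_i>a+\epsilon/\alpha$, the curves agree on the range. Otherwise $c_i<a-\epsilon/\theta$. Integrating from $c_i$, the curve $r_g$ then gains more than $\epsilon$ before $a$ and loses at most $\epsilon$ afterwards. So no call exposes $f$ against $\{g\}$. ∎

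### C.2 Adaptive Clean Calls

**Reminder of Theorem 3(b).** *The minimax regret is $(1+o(1))\kappa/k$.*

**Proof.** For $V>\epsilon$ and $q>0$, let
$$J(q)=\Big[q-\frac\epsilon\theta,\ \frac{qV}{V-\epsilon}\Big].$$
In the coordinate $u\mapsto\ln(u+V/\theta)$, every $J(q)$ has length $\ln\frac V{V-\epsilon}\ge\frac\epsilon V$.

*Upper bound.* Let $\epsilon<1$. By part (a), $\lceil\epsilon^{-1/2}\rceil$ calls give a value $v$ with $v\le T_w^*\le V:=v+\sqrt\epsilon$. Put $u=\beta-c_f$, so that $u\in[v/\alpha,\beta]$.

Consider the range $[\beta-q,\beta]$. For $q\le u$, monotonicity gives $G_f(\beta-q,\beta)\ge qT_w^*/u$, so the regret is at most $V(1-q/u)$. For $q\ge u$, it is at most $\theta(q-u)$ by (5). The regret is therefore at most $\epsilon$ whenever $u\in J(q)$.

Cover $[v/\alpha,\beta]$ from left to right with such intervals, capping the last $q$ at $\beta$. Their number is at most
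$$1+\frac V\epsilon\ln\frac{\alpha(V+\theta\beta)}{\theta v+\alpha V}\le1+\frac{\kappa}{\epsilon}+\frac V\epsilon\ln\frac{V}{\theta v+\alpha V}\le1+\frac\kappa\epsilon+\frac{\theta}{\alpha\sqrt\epsilon}.$$
The first inequality also holds for $V>\alpha\beta$, where the expression defining $\kappa$ is negative. In total we use $\kappa/\epsilon+O(\epsilon^{-1/2})$ calls.

*Lower bound.* Let $V$ attain $\kappa$, and let $\mathcal B$ contain all curves with $T_w\le V-\epsilon$. For $u\in[V/\alpha,\beta]$, the curve
$$r_u=(\theta+V/u)\,\mathbf 1[x\ge\beta-u]$$
has TPAUC $V$. A range $[c,d]$ with $c\ge\beta$ cannot expose it, because $\mathbf 1[x\ge\beta]\in\mathcal B$.

Suppose that $q=\beta-c>0$. Let $r_g$ equal $0$ before $c$, the mean of $r_u$ over $[c,\beta]$ on $[c,\beta)$, and $1$ afterwards. Since $r_u$ is nondecreasing, $\int_c^dr_g\ge\int_c^dr_u$ for every $d$. Moreover,
$$T_w(g)=\begin{cases}qV/u,&q\le u,\\ \big(V-\theta(q-u)\big)_+,&q\ge u.\end{cases}$$
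So $g\in\mathcal B$ unless $u\in J(q)$.

In the logarithmic coordinate, $[V/\alpha,\beta]$ has length $\kappa/V$. Some $r_u$ thus remains unexposed whenever $k\ln\frac V{V-\epsilon}<\kappa/V$. The minimax regret is at least $V(1-e^{-\kappa/(Vk)})=(1-o(1))\kappa/k$. ∎

### C.3 Mixed Calls

The next lemma is also used in Appendix E.

**Lemma 2 (Staircases).** *Suppose that each of the sequences $0,a,x_1,\beta,1$ and $0,\theta,y_1,b,1$ increases in steps of at least $\sigma>0$. Let $r_f$ equal $0$ on $[0,a)$, $y_1$ on $[a,x_1)$, and $b$ on $[x_1,1)$. Put $\mu=\sigma^2/8$ and*
$$\phi_\lambda(\delta)=\big|\{(u,v)\in[0,\mu]^2:(1-\lambda)u+\lambda v\le\delta\}\big| .$$
*Let $0<\epsilon\le\mu^2$, and let $\mathcal B$ contain all curves with $T_w\le T_w(f)-\epsilon$. A call $(\lambda,c,d)$ exposes $f$ against $\mathcal B$ only if*
$$\phi_\lambda(|c-c_f|)+\phi_\lambda(|d-d_f|)<\epsilon,$$
*where $c_f=(1-\lambda)a+\lambda\theta$ and $d_f=(1-\lambda)\beta+\lambda b$.*

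**Proof.** By (1), we compare areas inside the strip $S$. Define
$$R_1=[a,a+\mu]\times[\theta,y_1],\qquad R_2=[x_1,\beta]\times[b-\mu,b],$$
$$R_1'=[0,a]\times[0,\theta],\qquad R_2'=[\beta,1]\times[b,1],$$
$$Z=[a+\mu,x_1]\times[y_1,b-\mu].$$
Up to boundaries, each $R_i$ lies below the curve and inside the window. Each $R_i'$ lies above the curve and outside the window. The rectangle $Z$ lies above the curve and inside the window. We have $\epsilon\le|R_i|\le\mu$ and $|Z|\ge\sigma^2/4=2\mu$.

Suppose that $Z\not\subset S$. Then its lower-left corner has $t<c$, or its upper-right corner has $t>d$. Accordingly, $S$ misses $R_1$ or $R_2$. Removing that rectangle from $U_f$ gives a member of $\mathcal B$ with the same objective, so $f$ is not exposed.

Suppose that $Z\subset S$. Remove $R_1$ and $R_2$ from $U_f$. Add $R_1'$, $R_2'$, and a bottom slab of $Z$ with area $|R_1|+|R_2|-\epsilon$. The result is the region below a nondecreasing curve $g$ with $T_w(g)=T_w(f)-\epsilon$, and
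$$|U_g\cap S|-|U_f\cap S|=\sum_{i=1}^2\big(|R_i\setminus S|+|R_i'\cap S|\big)-\epsilon .$$
Exposure requires this quantity to be negative.

The rectangles $R_1$ and $R_1'$ contain the squares $(a,\theta)+[0,\mu]^2$ and $(a,\theta)-[0,\mu]^2$. If $c\ge c_f$, then $|R_1\setminus S|\ge\phi_\lambda(c-c_f)$. If $c<c_f$, then $|R_1'\cap S|\ge\phi_\lambda(c_f-c)$, because $Z\subset S$ forces $d\ge c_f$. The same argument at $(\beta,b)$ shows that the second summand is at least $\phi_\lambda(|d-d_f|)$. ∎

**Proof of Theorem 3(c).** Part (a) gives the upper bound.

Put $\sigma=\frac14\min\{\alpha,\beta,\theta,1-\beta\}$ and $y_1=\theta+\alpha/3$. The staircase has
$$T_w(f)=(\beta-a)\alpha/3+(\beta-x_1)(b-y_1).$$
At $(a,x_1,b)=(\beta/3,\,2\beta/3,\,\theta+2\alpha/3)$, this equals $\alpha\beta/3$ and all steps exceed $\sigma$. By continuity, for every $(a,b)$ in a small square $Q$ we can choose $x_1$ so that both facts persist. All these staircases share the same class $\mathcal B$ in Lem. 2.

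Let $\delta_0=2\max\{\sqrt{\lambda(1-\lambda)\epsilon},\ \epsilon/\mu\}$. We claim that $\phi_\lambda(\delta_0)\ge\epsilon$. By symmetry, assume $\lambda\le\frac12$. Put $\zeta=\min\{\mu,\sqrt{(1-\lambda)\epsilon/\lambda}\}$, with $\zeta=\mu$ if $\lambda=0$. The rectangle $[0,\epsilon/\zeta]\times[0,\zeta]$ has area $\epsilon$ and lies in the set defining $\phi_\lambda(\delta_0)$, which proves the claim.

Exposure therefore requires
$$|(1-\lambda)a+\lambda\theta-c|<\delta_0,\qquad|(1-\lambda)\beta+\lambda b-d|<\delta_0 .$$
If the first term attains the maximum in $\delta_0$, these pairs $(a,b)$ have area at most $4\delta_0^2/(\lambda(1-\lambda))=16\epsilon$. Otherwise, one coordinate is confined to an interval of length at most $4\delta_0=8\epsilon/\mu$. In both cases, the exposed part of $Q$ has area at most $16\epsilon/\mu$. Some staircase remains unexposed when $\epsilon<\min\{\mu^2,\mu|Q|/(16k)\}$. ∎

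## Appendix D: Proof of Theorem 4

### D.1 Parallel Calls

**Reminder of Theorem 4(a), (b).** *On clean labels, either solver has parallel all-window regret $\Theta(k^{-1/2})$.*

**Proof.** *Upper bounds.* For (a), call all ranges $[i/m,j/m]$. Given a window and its maximizer $f$, round $c_f$ up and $\beta$ down to this grid. If the resulting range is nonempty, (4) bounds the regret by $2/m$. Otherwise $T_w^*\le2/m$. For (b), use an $m\times m$ grid of windows and the inequality $|T_w(f)-T_{w'}(f)|\le\|w-w'\|_1$.

*Lower bounds.* Represent each call by $(c,d)$ in (a), and by $(\theta,\beta)$ in (b). Put $\rho=1/(9\sqrt k)$. Since $4k\rho^2<1/16$, some $(a,b)\in[0,\frac14]\times[\frac34,1]$ has $\ell_\infty$-distance at least $\rho$ from every call.

For (a), let $r_f$ equal $0$ on $[0,a)$, $\frac12$ on $[a,b-\rho)$, and $\frac34$ afterwards. Define two modifications of $r_f$:

- $g_1$ replaces it by $\frac14$ on $[0,a+\rho)$.
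- $g_2$ replaces it by $\frac12$ on $[b-\rho,b)$ and by $1$ on $[b,1)$.

At the window with $(\theta,\beta)=(\frac14,b)$, both lose $\rho/4$ against $f$. A range with $c\ge a+\rho$ does not see the first modification. A range with $c\le a-\rho$ gains at least as much from it as it loses. The same holds for the second modification when $|d-b|\ge\rho$. Hence no call exposes $f$ against $\{g_1,g_2\}$.

For (b), let $r_f$ equal $0$ on $[0,\frac14)$, $a+\rho$ on $[\frac14,b-\rho)$, and $\frac34$ afterwards. Let $g_1$ replace it by $a$ on $[0,\frac12)$, and define $g_2$ as before. Both lose $\rho/4$ at $(\theta,\beta)=(a,b)$.

The first modification removes $[\frac14,\frac12]\times[a,a+\rho]$ and adds $[0,\frac14]\times[0,a]$. A window with $\theta\ge a+\rho$ loses nothing. A window with $\theta\le a-\rho$ that meets the removed rectangle gains at least $\rho/4$. The second modification removes $[b-\rho,b]\times[\frac12,\frac34]$ and adds $[b,1]\times[\frac34,1]$. The same reasoning applies to it when $|\beta-b|\ge\rho$. Again, no call exposes $f$.

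In both cases the regret is at least $1/(36\sqrt k)$. ∎

### D.2 Curves near the Diagonal

Let $\eta>0$ and $0\le a<b\le1$, with $b-a\ge\sqrt{2\eta}$. Let $h\in(0,b-a]$ solve $h(b-a)-h^2/2=\eta$. Then $\eta\le h\le2\eta/(b-a)$. Define $f^\eta_{a,b}$ by
$$r(x)=\min\{x+h,\ b\}\,\mathbf 1[x\ge a].$$
The function $z(x)=r(x)-x$ equals $-x$ before $a$, and $\min\{h,b-x\}$ afterwards. It is nonnegative on $[a,b]$ and nonpositive elsewhere, and $\int_a^bz=\eta$.

**Lemma 3.** *For every range $[c,d]$,*
$$\int_c^dz\le\eta-\tfrac12\min\{\eta,|d-b|\}^2.\tag{6}$$
*For every window,*
$$T_w(f^\eta_{a,b})\le\tfrac12(\beta-\theta)^2+\eta-\tfrac12\min\big\{\eta,\ \|(\theta,\beta)-(a,b)\|_2\big\}^2,\tag{7}$$
*with equality at $(\theta,\beta)=(a,b)$.*

**Proof.** If $[c,d]$ misses $[a,b]$, the integral in (6) is nonpositive. Otherwise,
$$\eta-\int_c^dz=\Big|\int_a^c|z|\,\Big|+\Big|\int_d^b|z|\,\Big|.\tag{8}$$
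Since $|z(x)|=|x-b|$ within distance $h$ of $b$, (6) follows.

Inequality (7) is immediate if its left side is zero. Otherwise, with $c=\max\{a,\theta-h\}$,
$$T_w(f^\eta_{a,b})=\int_c^\beta(r-\theta)=\tfrac12(\beta-\theta)^2-\tfrac12(c-\theta)^2+\int_c^\beta z .$$
Apply (6) and $|c-\theta|\ge\min\{\eta,|\theta-a|\}$. At $(\theta,\beta)=(a,b)$, we have $c=a$ and the last integral equals $\eta$. ∎

### D.3 Adaptive Calls

**Reminder of Theorem 4(c).** *Adaptive clean calls have all-window regret $\Theta(k^{-2/3})$.*

**Proof.** *Upper bound.* Fix $c\in\{0,\frac1m,\dots,\frac{m-1}m\}$. For $d\in[c,1]$, let $g_d$ be an answer for $[c,d]$. Put $M(d)=O_{c,d}(g_d)$ and $s_d=r_{g_d}(d)\in[0,1]$. Monotonicity gives
$$M(d')\ge O_{c,d'}(g_d)\ge M(d)+s_d(d'-d)\qquad\text{for all }d,d'\in[c,1].$$
It follows that $s_d$ is nondecreasing in $d$. For $d\le\beta\le d'$,
$$M(\beta)-O_{c,\beta}(g_d)\le(s_\beta-s_d)(\beta-d)\le(s_{d'}-s_d)(d'-d).$$

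Call the solver at $d=c$ and $d=1$. Bisect any interval on which the last product exceeds $1/m$, calling the solver at its midpoint. At depth $j$, the intervals have length at most $2^{-j}$, and their slope increments sum to at most $1$. So at most $\min\{2^j,2^{-j}m\}$ of them are split, for a total of at most $4\sqrt m$.

Over all $c$, this uses $O(m^{3/2})$ calls. Given a window, round $c_f$ up to a grid value $c$. If $c\ge\beta$, then $T_w^*\le1/m$. Otherwise $G_f(c,\beta)\ge T_w^*-1/m$, and the portfolio maximizes $O_{c,\beta}$ within $1/m$. The regret is at most $2/m$.

*Lower bound.* Let $\eta=1/32$, and let $\mathcal B$ contain all $f^\eta_{c,d}$ with $d-c\ge\frac14$. For $\epsilon\le1/2048$, consider the candidates
$$f=f^{\eta+\epsilon}_{a,b},\qquad(a,b)\in[\tfrac18,\tfrac14]\times[\tfrac78,1].$$
Their parameters satisfy $\frac1{32}\le h\le\frac18$. By (7), $f$ exceeds every member of $\mathcal B$ by at least $\epsilon$ at $(\theta,\beta)=(a,b)$.

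A range with $d-c<\frac14$ exposes no candidate. Indeed, the mean of $r_f$ on it is at most $\min\{c+\frac14,1\}$. With $c'=\min\{c,\frac34\}$, the curve of $f^\eta_{c',c'+1/4}$ has exactly this height throughout the range.

On a range with $d-c\ge\frac14$, the curve of $f^\eta_{c,d}$ exceeds the diagonal by area $\eta$. Exposure therefore requires $\int_c^d(r_f(x)-x)\,dx>\eta$. By (6), applied with $\eta+\epsilon$, this forces $|d-b|<\sqrt{2\epsilon}$. Also, $|r_f(x)-x|\ge\frac1{32}$ within distance $\frac1{16}$ of $a$. Hence (8) forces $|c-a|<32\epsilon$.

Each call thus exposes a set of pairs $(a,b)$ with area at most $128\sqrt2\,\epsilon^{3/2}$. The candidates fill a square of area $1/64$. One of them remains unexposed when $\epsilon$ is a sufficiently small constant multiple of $k^{-2/3}$. ∎

## Appendix E: Proof of Theorem 5

**Reminder of Theorem 5(a).** *Parallel mixed calls have all-window regret $(1+o(1))\frac2{3\sqrt3\,k}$.*

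**Proof.** *Upper bound.* The triangle $\Delta=\{0\le c\le d\le1\}$ has area $\frac12$. Cover it by $k$ discs of radius $\rho_k(\Delta)$. Projecting the centers onto $\Delta$ preserves the cover. Call the solver at these centers with $\lambda=\frac12$. By (3) and (4), the regret at every window is at most $2\rho_k(\Delta)^2$. Now apply (2).

*Lower bound.* Fix $0<\sigma<\frac14$ and $\mu=\sigma^2/8$. The triangle
$$\Delta_\sigma=\{(a,b):a\ge\sigma,\ b\le1-\sigma,\ b-a\ge2\sigma\}$$
has area $(1-4\sigma)^2/2$. Take $k$ large enough that $\rho=\rho_k(\Delta_\sigma)\le\mu/2$. For any calls $(\lambda_i,c_i,d_i)$, some $(a,b)\in\Delta_\sigma$ has Euclidean distance at least $\rho$ from every $(c_i,d_i)$.

Apply Lem. 2 with
$$\theta=a,\qquad\beta=b,\qquad x_1=y_1=\frac{a+b}2,\qquad\epsilon=2\rho^2 .$$
The staircase enters and leaves the window on the diagonal. Therefore $(c_f,d_f)=(a,b)$ for every mixing weight.

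For $\delta\le\mu/2$, the line $(1-\lambda)u+\lambda v=\delta$ bisects the square $[0,2\delta]^2$. Hence $\phi_\lambda(\delta)\ge2\delta^2$. For every call, the sum in Lem. 2 is then at least
$$2\min\{\rho,|c_i-a|\}^2+2\min\{\rho,|d_i-b|\}^2\ge2\rho^2 .$$
No call exposes the staircase, so the regret is at least $2\rho_k(\Delta_\sigma)^2$. Apply (2), and then let $\sigma\to0$. ∎

**Reminder of Theorem 5(b).** *In some finite class, any $k$ models have all-window regret at least $(1-o(1))/(2\sqrt3\,k)$.*

**Proof.** Take a hexagonal lattice with minimum distance $D$. Let the class consist of the curves $f^D_{a,b}$ for all lattice points with $a\ge0$, $b\le1$ and $b-a\ge\sqrt{2D}$. This triangle has area $\frac12-o(1)$ as $D\to0$, and a lattice cell has area $\sqrt3D^2/2$. The class therefore has $(1+o(1))/(\sqrt3D^2)$ members. Choose $D^2=(1-o(1))/(\sqrt3\,k)$ so that it has more than $k$.

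Any set of $k$ models omits some $f^D_{a,b}$. At $(\theta,\beta)=(a,b)$, the omitted model has TPAUC $\frac12(b-a)^2+D$. By (7), every other member falls short by at least $D^2/2=(1-o(1))/(2\sqrt3\,k)$. ∎
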